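# A Short Proof of the Regret Bound for Markov Exchange Economies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Lu, Wang, Jordan and Yang (2022) introduced the Markov exchange economy and an optimistic learning algorithm for it, `MOLM`. Their main online theorem bounds its regret for joint optimality and for fair division. We give a short, self-contained proof of both bounds for the same algorithm, with explicit constants and a wider range of confidence radii. The learning argument consists of one telescoping identity, one exponential inequality and one greedy partition. Fair division follows from a static fact: its loss never exceeds the agents' total gain from best responding. This also repairs a step in the original proof. Two conventions implicit in the original statement are made explicit, and examples show that it fails without them.

## 1. Introduction

In a Markov exchange economy (MEE), myopic agents trade goods at each step while a planner controls how the state evolves. The agents seek a competitive equilibrium (CE), and the planner seeks social welfare maximization (SWM). Both utilities and transitions must be learned. Theorem 3.4 of Liu et al. (2022) states that `MOLM` learns them with regret of order $\sqrt K$ over $K$ episodes, and that its fair division (FD) regret has the same order.

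The original proof imports four results: a regret decomposition and a martingale decomposition from Cai et al. (2020), and a confidence theorem and a sum-of-widths bound from Russo & Van Roy (2013). We ask the following question.

*Can the whole theorem be proved from first principles in about two pages?*

It can, because an equilibrium for optimistic utilities already bounds what each agent can obtain at the posted prices. Once this is observed, the agents' value functions can be added together, and both regrets are controlled by the prediction errors along the realized trajectories.

**Contributions.** First, we replace the components of the original proof as follows. The only probabilistic results we quote are Hoeffding's lemma and Ville's inequality.

| Liu et al. (2022) | This paper |
|---|---|
| Two imported decompositions, a comparison of action-value functions, and an analysis of clipping (Lemmas C.1–C.3, F.4) | One telescoping identity, used twice (Lemma A.1) |
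| An imported confidence theorem for both model classes (Lemmas F.2, F.3), and Azuma's inequality | One exponential inequality, with none needed for the utility confidence sets (Lemma A.2) |
| An imported sum-of-widths bound (Lemma F.5) | One greedy partition, with no lower-order terms (Lemma A.3) |
| A separate decomposition for fair division (Appendix F.4) | A pointwise comparison of losses (Lemma 2.2) |

Second, our bound does not need the covering number of the utility class. Third, we close a gap. The original proof treats the profile of best responses as a Pareto-efficient allocation, although that profile need not be feasible.

### 1.1. Related Work

We know of no earlier proof of the theorem other than the original. We keep its general strategy of optimism and eluder dimension, which comes from Russo & Van Roy (2013) and, for value-targeted regression, from Ayoub et al. (2020). Telescoping an optimistic value function is standard; see Neu & Pike-Burke (2020). The offset form of the least-squares inequality is due to Liang et al. (2015), and Ziemann et al. (2022) use it with martingale noise.

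Splitting a sequence into independent subsequences is also an idea of Russo & Van Roy. It is usually presented as two opposing bounds on a number of dependent subsequences (Jin et al., 2021; Bakhtiari et al., 2026), and Kong et al. (2021) use bins with an overflow bin. Lemma A.3 is a one-step version of this argument.

The FD loss is due to Guo et al. (2021), who remark that it and their CE loss do not straightforwardly bound one another. Lemma 2.2 gives one direction. Its proof combines the budget count of the first welfare theorem with the classical small-transfer argument (Mas-Colell et al., 1995).

**Notations.** We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. Vector inequalities are coordinatewise.

## 2. Preliminaries

### 2.1. Markov Exchange Economy

There are $N$ agents, $L$ goods and $H$ steps. Put $R=HN$. Bundles lie in $\mathcal X\subseteq[0,1]^L$. A state $s\in\mathcal S$ consists of a context and endowments $e^{(1)},\dots,e^{(N)}\in\mathcal X$. At step $h$, agent $i$ has utility $u_h^{(i)}(s,x)\in[0,1]$. The planner chooses an action $b$, and the next state has law $P_h(\cdot\mid s,b)$.

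A planner policy $\pi$ selects $b_h=\pi_h(s_h)$. We write $\mathbb E_\pi$ for expectation over the resulting states. An agents' policy $\nu$ selects bundles $\nu_h^{(i)}(s)\in\mathcal X$ and prices $\nu_h^{\mathbf p}(s)\in[0,1]^L$. It does not affect the transitions.

### 2.2. Competitive Equilibrium and Social Welfare

An allocation is *feasible* if $\sum_i x^{(i)}\le\sum_i e^{(i)}$. A bundle $x$ is *affordable* for agent $i$ at prices $p$ if $p^\top x\le p^\top e^{(i)}$. A CE is a feasible allocation together with prices at which each agent holds a best affordable bundle. The best-response utility is

$$v_h^{\nu,(i)}(s)=\sup\big\{u_h^{(i)}(s,x): x\in\mathcal X\text{ is affordable for } i \text{ at }\nu_h^{\mathbf p}(s)\big\}.$$

In this notation, the suboptimality in equation (11) of Liu et al. is

$$\mathrm{SubOpt}(\pi,\nu,s_1)=\sup_{\pi'}\mathbb E_{\pi'}\sum_{h,i}v_h^{\nu,(i)}(s_h)-\mathbb E_\pi\sum_{h,i}u_h^{(i)}\big(s_h,\nu_h^{(i)}(s_h)\big).\tag{1}$$

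### 2.3. Fair Division Property

Fix $h,s,\nu$, and abbreviate $u_i=u_h^{(i)}(s,\cdot)$, $x_i=\nu_h^{(i)}(s)$, $e_i=e^{(i)}$ and $v_i=v_h^{\nu,(i)}(s)$. A feasible allocation is *Pareto-efficient* (PE) if no feasible allocation is at least as good for every agent and better for one. The sharing-incentive and efficiency losses are

$$\ell^{\rm SI}=\sum_i\big(u_i(e_i)-u_i(x_i)\big)^+,\qquad \ell^{\rm PE}=\inf_{y\ \mathrm{PE}}\sum_i\big(u_i(y_i)-u_i(x_i)\big)^+.$$

The FD loss is $\ell_h^{\rm FD}(\nu,s)=\max\{\ell^{\rm SI},\ell^{\rm PE}\}$.

Liu et al. take $\mathcal X=[0,1]^L$ in their proof, and refer to Mas-Colell et al. (1995) and Guo et al. (2021) for conditions on utilities. We spell out the part we need. It is used only for $\ell^{\rm PE}$.

**Assumption 2.1** (Monotone Utilities). We have $\mathcal X=[0,1]^L$, and each true utility $u_h^{(i)}(s,\cdot)$ is continuous and strictly increasing in every good.

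**Lemma 2.2** (Best Responses Control Fair Division). *We always have $\ell^{\rm SI}\le\sum_i(v_i-u_i(x_i))^+$. Under Assumption 2.1, the same bound holds for $\ell^{\rm PE}$.*

The proof is in Appendix B.4.

### 2.4. General Function Approximation

The learner knows a class $\mathcal U$ of $[0,1]$-valued functions containing every $u_h^{(i)}$, and a class $\mathcal P$ of probability kernels containing every $P_h$. We regard a kernel as the real-valued function

$$P(s,b,f)=\int f(s')\,P(\mathrm ds'\mid s,b),\qquad f:\mathcal S\to[0,R].$$

Let $M$ be the size of a smallest $1/(RK)$-net of $\mathcal P$, contained in $\mathcal P$, for the distance $\sup_{s,b}\|(P-P')(\cdot\mid s,b)\|_1$. As in the original, the optimizers and equilibria requested by the algorithm are assumed to exist and to be chosen measurably.

## 3. Online Learning Algorithm

### 3.1. Setup and Learning Objective

In episode $k$, the learner chooses $(\pi^k,\nu^k)$ and the environment chooses $s_1^k$. The learner observes the states $s_h^k$, the actions $b_h^k$, the bundles $x_h^{k,(i)}$ and the exact utilities $u_h^{(i)}(s_h^k,x_h^{k,(i)})$. The two regrets are

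$$\mathrm{Regret}_{\rm CE,SWM}(K)=\sum_{k=1}^K\mathrm{SubOpt}(\pi^k,\nu^k,s_1^k),\qquad \mathrm{Regret}_{\rm FD}(K)=\sum_{k=1}^K\mathbb E_{\pi^k}\sum_{h=1}^H\ell_h^{\rm FD}(\nu^k,s_h).$$

### 3.2. Algorithm: `MOLM`

**Model Estimation Step.** Given a class $\mathcal F$ and data $(z_j,y_j)_{j<k}$, let $\bar f\in\mathcal F$ be a least-squares fit. The confidence set with radius $\beta$ is

$$\Big\{f\in\mathcal F:\sum_{j<k}\big(f(z_j)-\bar f(z_j)\big)^2\le\beta\Big\}.$$

The algorithm builds two kinds of such sets.

- The set $\mathcal U_h^{k,(i)}\subseteq\mathcal U$ uses inputs $(s_h^j,x_h^{j,(i)})$, the observed utilities, and radius $\beta^{(1)}$.
- The set $\mathcal P_h^k\subseteq\mathcal P$ uses inputs $w_h^j=(s_h^j,b_h^j,W_{h+1}^j)$, responses $W_{h+1}^j(s_{h+1}^j)$, and radius $\beta^{(2)}$. The functions $W$ are defined next.

**Optimistic Planning Step.** Let $\hat u_h^{k,(i)}$ be the pointwise maximum of $\mathcal U_h^{k,(i)}$, and let $\nu_h^k(s)$ be a CE for these utilities. Starting from $W_{H+1}^k=0$, set

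$$W_h^k(s)=\sum_i\hat u_h^{k,(i)}\big(s,\nu_h^{k,(i)}(s)\big)+\max_b\max_{P\in\mathcal P_h^k}P(s,b,W_{h+1}^k),\tag{2}$$

and let $\pi_h^k(s)$ be a maximizing $b$.

The original description keeps a clipped value $V_h^{k,(i)}$ for each agent. Backward induction gives $0\le V_h^{k,(i)}\le H-h+1$ even without clipping, so the clipping never acts. Summing its recursion over the agents gives (2), with $W_h^k=\sum_iV_h^{k,(i)}\in[0,R]$. The two descriptions therefore define the same algorithm.

### 3.3. Main Theoretical Result

**Definition 3.1** (Eluder Dimension; Russo & Van Roy, 2013). A sequence $z_1,\dots,z_n$ is *$\varepsilon$-independent* for $\mathcal F$ if for each $k$ there are $f,f'\in\mathcal F$ with

$$\sum_{j<k}\big(f(z_j)-f'(z_j)\big)^2\le\varepsilon^2\quad\text{and}\quad|f(z_k)-f'(z_k)|>\varepsilon.$$

The dimension $\dim_{\rm E}(\mathcal F,\alpha)$ is the greatest length of a sequence that is $\varepsilon$-independent for some $\varepsilon\ge\alpha$.

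Let $d=\max\{1,\dim_{\rm E}(\mathcal U,1/K),\dim_{\rm E}(\mathcal P,1/K)\}$.

**Theorem 3.2** (Regret of `MOLM`). *Let $\delta\in(0,1)$, and suppose that*

$$\beta^{(1)}\ge\log(4/\delta),\qquad\beta^{(2)}\ge2R^2\log(2HM/\delta)+6R.\tag{3}$$

*With probability at least $1-\delta$,*

$$\mathrm{Regret}_{\rm CE,SWM}(K)\le9\sqrt{dH^2\big(N^2\beta^{(1)}+\beta^{(2)}\big)K},\tag{4}$$

*and, under Assumption 2.1,*

$$\mathrm{Regret}_{\rm FD}(K)\le4\sqrt{dH^2N^2\beta^{(1)}K}.\tag{5}$$

These are the two bounds of Theorem 3.4 of Liu et al. Their explicit radii (36)–(37) satisfy (3). So do the radii in their theorem statement when $K\ge2$, $C_1\ge1$ and $C_2\ge8$. The proof is in Appendices A and B.

**Remark 3.3** (Two Conventions). The definition printed by Liu et al. omits the words "for some $\varepsilon\ge\alpha$", although they attribute it to Russo & Van Roy and import a lemma that needs those words. Without them, (4) is false (Example C.1). Without Assumption 2.1, (5) is false (Example C.2), though it still holds for the sharing-incentive loss. The proof of (5) also needs no such assumption whenever the best responses form a PE allocation, as the original argument presupposes.

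## 4. Discussions and Conclusions

Both regrets of `MOLM` are bounded by its prediction errors along the trajectories it visits. Equilibrium enters only through inequality (6) below, so the optimistic utilities need no continuity, concavity or monotonicity beyond what makes the algorithm well defined.

We have treated the online theorem only. The offline statement, Theorem 4.4 of Liu et al., needs a further hypothesis, because a pointwise minimum of well-fitting utilities can be inaccurate at most states (Example C.3).

## References

Ayoub, A., Jia, Z., Szepesvári, C., Wang, M., and Yang, L. F. Model-based reinforcement learning with value-targeted regression. *ICML*, 2020.

Bakhtiari, A., Ayoub, A., Robertson, S., Janz, D., and Szepesvári, C. Eluder dimension: localise it! arXiv:2601.09825, 2026.

Cai, Q., Yang, Z., Szepesvári, C., and Wang, Z. Optimistic policy optimization with general function approximations. Manuscript, 2020.

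Guo, W., Kandasamy, K., Gonzalez, J. E., Jordan, M. I., and Stoica, I. Learning competitive equilibria in exchange economies with bandit feedback. arXiv:2106.06616, 2021.

Jin, C., Liu, Q., and Miryoosefi, S. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. arXiv:2102.00815, 2021.

Kong, D., Salakhutdinov, R., Wang, R., and Yang, L. F. Online sub-sampling for reinforcement learning with general function approximation. arXiv:2106.07203, 2021.

Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: Localization through offset Rademacher complexity. arXiv:1502.06134, 2015.

Liu, Z., Lu, M., Wang, Z., Jordan, M. I., and Yang, Z. Welfare maximization in competitive equilibrium: Reinforcement learning for Markov exchange economy. *ICML*, PMLR 162:13870–13911, 2022.

Mas-Colell, A., Whinston, M. D., and Green, J. R. *Microeconomic Theory*. Oxford University Press, 1995.

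Neu, G. and Pike-Burke, C. A unifying view of optimism in episodic reinforcement learning. arXiv:2007.01891, 2020.

Russo, D. and Van Roy, B. Eluder dimension and the sample complexity of optimistic exploration. *NIPS*, 2013.

Ziemann, I., Sandberg, H., and Matni, N. Single trajectory nonparametric learning of nonlinear dynamics. arXiv:2202.08311, 2022.

## A. Proof of Theorem 3.2

Utilities are observed exactly, so their least-squares fit agrees with the truth on all past inputs. Thus $\mathcal U_h^{k,(i)}$ consists of the functions whose total squared error on those inputs is at most $\beta^{(1)}$. In particular it contains $u_h^{(i)}$, so $\hat u_h^{k,(i)}\ge u_h^{(i)}$. Since the CE bundle maximizes $\hat u_h^{k,(i)}$ over the budget set,

$$v_h^{\nu^k,(i)}(s)\le\hat u_h^{k,(i)}\big(s,\nu_h^{k,(i)}(s)\big).\tag{6}$$

Define the prediction errors

$$\Delta_h^{k,(i)}(s)=\big(\hat u_h^{k,(i)}-u_h^{(i)}\big)\big(s,\nu_h^{k,(i)}(s)\big),\qquad\Gamma_h^k(s)=\max_{P\in\mathcal P_h^k}(P-P_h)\big(s,\pi_h^k(s),W_{h+1}^k\big),$$

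and their totals in episode $k$,

$$U_k=\sum_{h,i}\Delta_h^{k,(i)}(s_h^k)\in[0,R],\qquad T_k=\sum_h|\Gamma_h^k(s_h^k)|\in[0,HR].$$

Let $\mathbb E_k$ denote expectation given the history through the planning step of episode $k$ and the choice of $s_1^k$. Under $\mathbb E_k$, the states of that episode follow $\pi^k$.

**Lemma A.1** (Optimism). *If $P_h\in\mathcal P_h^k$ for all $h$, then $\mathrm{SubOpt}(\pi^k,\nu^k,s_1^k)\le\mathbb E_k[U_k+T_k]$.*

**Lemma A.2** (Concentration). *With probability at least $1-\delta$, we have $P_h\in\mathcal P_h^k$ for all $h$ and $k$, and*

$$\sum_k(\mathbb E_kU_k-U_k)\le R\sqrt{\beta^{(1)}K},\qquad\sum_k(\mathbb E_kT_k-T_k)\le H\sqrt{\beta^{(2)}K}.$$

**Lemma A.3** (Greedy Partition). *Let $\dim_{\rm E}(\mathcal F,1/K)\le d$ and $\beta\ge1$. For $k\in[K]$, let $g_k$ be a difference of two members of $\mathcal F$ such that $\sum_{j<k}g_k(z_j)^2\le\beta$ and $g_k(z_k)^2\le\beta$. Then $\sum_k|g_k(z_k)|\le3\sqrt{d\beta K}$.*

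*Proof of Theorem 3.2.* Work on the event of Lemma A.2. Each realized error $\Delta_h^{k,(i)}(s_h^k)$ or $\Gamma_h^k(s_h^k)$ is the difference, at the current input, between a member of the current confidence set and the truth. The squares of this difference on past inputs sum to at most $\beta^{(1)}$ for utilities. For transitions they sum to at most $4\beta^{(2)}$, by the triangle inequality. The current squared errors are at most $1\le\beta^{(1)}$ and $R^2\le4\beta^{(2)}$, respectively.

Apply Lemma A.3 for each $(h,i)$ and for each $h$ to get

$$\sum_kU_k\le3R\sqrt{d\beta^{(1)}K},\qquad\sum_kT_k\le6H\sqrt{d\beta^{(2)}K}.$$

Lemma A.2 then gives

$$\sum_k\mathbb E_kU_k\le4R\sqrt{d\beta^{(1)}K},\qquad\sum_k\mathbb E_kT_k\le7H\sqrt{d\beta^{(2)}K}.$$

Now (4) follows from Lemma A.1 and the inequality $4a+7b\le9\sqrt{a^2+b^2}$.

By Lemma 2.2 and (6), $\ell_h^{\rm FD}(\nu^k,s)\le\sum_i\Delta_h^{k,(i)}(s)$. Hence $\mathrm{Regret}_{\rm FD}(K)\le\sum_k\mathbb E_kU_k$, which gives (5). □

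## B. Proofs of the Lemmas

### B.1. Proof of Lemma A.1

For every planner policy $\pi'$, telescoping gives

$$W_1^k(s_1^k)=\mathbb E_{\pi'}\sum_{h=1}^H\Big[W_h^k(s_h)-P_h(s_h,b_h,W_{h+1}^k)\Big].$$

By (2), (6) and $P_h\in\mathcal P_h^k$, the bracket is at least $\sum_iv_h^{\nu^k,(i)}(s_h)$. So $W_1^k(s_1^k)$ is at least the first term of (1).

For $\pi'=\pi^k$, the bracket equals

$$\sum_iu_h^{(i)}\big(s_h,\nu_h^{k,(i)}(s_h)\big)+\sum_i\Delta_h^{k,(i)}(s_h)+\Gamma_h^k(s_h).$$

So $W_1^k(s_1^k)$ exceeds the welfare subtracted in (1) by at most $\mathbb E_k[U_k+T_k]$. □

### B.2. Proof of Lemma A.2

Let $(\mathcal G_j)$ be a filtration. Let $Y_j\in[0,C]$ be $\mathcal G_{j+1}$-measurable, let $\xi_j=Y_j-\mathbb E[Y_j\mid\mathcal G_j]$, and let $g_j$ be bounded and $\mathcal G_j$-measurable. Then, with probability at least $1-\eta$,

$$S_t:=\sum_{j\le t}(4g_j\xi_j-g_j^2)\le2C^2\log(1/\eta)\quad\text{for all }t.\tag{7}$$

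Indeed, Hoeffding's lemma states that $\mathbb E[e^{\lambda\xi_j}\mid\mathcal G_j]\le e^{\lambda^2C^2/8}$. Taking $\lambda=2g_j/C^2$ shows that $\exp(S_t/(2C^2))$ is a nonnegative supermartingale starting at 1. Ville's inequality states that such a process ever exceeds $1/\eta$ with probability at most $\eta$.

**Confidence sets.** For each $h$ and each $P'$ in the net, apply (7) with

$$Y_j=W_{h+1}^j(s_{h+1}^j),\qquad g_j=(P'-P_h)(w_h^j),\qquad C=R,\qquad\eta=\frac{\delta}{2HM}.$$

Here $\mathcal G_j$ is the history just before $s_{h+1}^j$ is drawn, so $\xi_j=Y_j-P_h(w_h^j)$.

Let $\bar P$ be the least-squares fit for step $h$ in episode $k$, and put $\bar g_j=(\bar P-P_h)(w_h^j)$. Since $\bar P$ fits at least as well as $P_h$, we have $\sum_{j<k}(\xi_j-\bar g_j)^2\le\sum_{j<k}\xi_j^2$. Therefore

$$\sum_{j<k}\bar g_j^2\le\sum_{j<k}(4\bar g_j\xi_j-\bar g_j^2)\le2R^2\log(2HM/\delta)+6R\le\beta^{(2)}.$$

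For the middle inequality, replace $\bar P$ by its nearest net point. Then $|\bar g_j-g_j|\le1/K$, so each summand changes by $|\bar g_j-g_j|\,|4\xi_j-\bar g_j-g_j|\le6R/K$. Thus $P_h\in\mathcal P_h^k$.

**Expected errors.** Put $\Lambda=\log(4/\delta)$. With $\eta=\delta/4$ and the constant $g_j=-C\sqrt{\Lambda/K}$, inequality (7) gives $-\sum_{j\le K}\xi_j\le C\sqrt{\Lambda K}$. Use the filtration defining $\mathbb E_j$, and apply this to $U_j$ with $C=R$ and to $T_j$ with $C=HR$. The two claimed bounds follow because (3) implies $\Lambda\le\beta^{(1)}$ and $R^2\Lambda\le\beta^{(2)}$.

The total failure probability is at most $\delta/2+\delta/4+\delta/4=\delta$. □

### B.3. Proof of Lemma A.3

Fix $r\in[K]$ and put $\varepsilon=\sqrt{\beta/r}\ge1/K$. Take $r$ empty bins, and go through the indices $k$ with $|g_k(z_k)|>\varepsilon$ in increasing order. Put $k$ in a bin $I$ that currently minimizes $\sum_{j\in I}g_k(z_j)^2$. This minimum is at most $\beta/r=\varepsilon^2$, so each bin remains an $\varepsilon$-independent sequence. Hence at most $rd$ of the numbers $|g_k(z_k)|$ exceed $\sqrt{\beta/r}$.

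List these $K$ numbers in decreasing order, in blocks of $d$. Entries in the first block are at most $\sqrt\beta$, and entries after the first $r$ blocks are at most $\sqrt{\beta/r}$. Their sum is therefore at most

$$\min\{d,K\}\sqrt\beta+\sum_{1\le r\le K/d}d\sqrt{\beta/r}\le3\sqrt{d\beta K}.\qquad\square$$

### B.4. Proof of Lemma 2.2

Endowments are affordable, so $u_i(e_i)\le v_i$. This proves the first claim. For the second, it suffices to find a PE allocation $y$ with $u_i(y_i)\le v_i$ for every $i$.

The continuous function $\Phi(y)=\sum_i\min\{u_i(y_i),v_i\}$ attains its maximum on the compact set of feasible allocations. Among the maximizers, choose $y$ for which $J=\{i:u_i(y_i)>v_i\}$ has the most elements. It has the following property.

> (∗) No feasible change helps an agent outside $J$, harms no agent outside $J$, and keeps every $j\in J$ strictly above $v_j$.

Indeed, such a change would either increase $\Phi$, or preserve $\Phi$ and enlarge $J$.

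Suppose that $J$ is nonempty. Its members hold unaffordable bundles and prices are nonnegative, so $\sum_{j\in J}(y_j-e_j)_l>0$ for some good $l$. Feasibility gives $\sum_{i\notin J}(y_i-e_i)_l<0$. Hence some $j\in J$ holds a positive amount of good $l$, and some $i\notin J$ holds less than 1. Moving a sufficiently small amount from $j$ to $i$ contradicts (∗).

Thus $J$ is empty, and (∗) now says exactly that $y$ is PE. □

## C. Counterexamples

These examples concern the hypotheses and are not used in the proof. In each, $\mathcal X=[0,1]$, the planner has one action, $\mathcal P$ is a singleton, and $\delta$ is fixed. The radii are those of Liu et al.

**Example C.1** (A Single Scale Is Not Enough). Take $N=H=1$ and one state, with endowment 1. Then `MOLM` simply maximizes $\hat u$. For even $m\ge6$, let $K=m^3$ and $n=m^2/2$. The class consists of the true utility $u_0(x)=\frac14\mathbf 1\{x=0\}$ and

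$$u_j(x)=u_0(x)+2j/K+\tfrac12\mathbf 1\{x=j/n\},\qquad j\in[n].$$

Distinct members differ by more than $1/K$ everywhere, so the dimension at the single scale $1/K$ is 1.

In each of the first $n$ episodes, some point $j/n$ is still unplayed. The past squared error of $u_j$ is at most $n/m^2\le\beta^{(1)}$, so $\hat u(j/n)>1/2>\hat u(0)$. The algorithm therefore avoids 0 and loses $1/4$. Its regret is at least $K^{2/3}/8$, whereas the single-scale reading of (4) would give $O(\sqrt{K\log K})$.

**Example C.2** (Fair Division Needs an Assumption). Take $H=1$, one state, and two agents with endowments $1/2$. Let $u^{(1)}(x)=\min\{x,1/4\}$, $u^{(2)}(x)=x$ and $\mathcal U=\{u^{(1)},u^{(2)}\}$. Then $d=1$, and always $\hat u^{(2)}(x)=x$.

At price zero, total demand is at least $5/4$. So every CE has a positive price and gives agent 2 the amount $1/2$. Every PE allocation gives her at least $3/4$. Hence $\mathrm{Regret}_{\rm FD}(K)\ge K/4$.

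**Example C.3** (The Offline Statement). We use the notation of Section 4 of Liu et al. Take $N=1$, $H=2$ and endowment 1, with the second context uniform on $[2K]$. The true utility is $x$. For each $j\in[2K]$, the class also contains the function equal to $\min\{x,1-x\}$ at context $j$ and to $x$ elsewhere.

The $K$ data trajectories always use $x=1$, the unique best response. Thus $C_\rho^\star=1$, and the claimed bounds are $O(\sqrt{\log K/K})$. However, at least half the contexts are unobserved. At each of them the pointwise pessimistic utility is $\min\{x,1-x\}$, so the offline algorithm allocates $1/2$. Its suboptimality and its FD loss are both at least $1/4$.
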